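# Slepian–Wolf Coding over Cooperative Relay Networks with Source-Dependent Inputs, and the High-SNR Limit of Destination-Limited Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies lossless multicasting of discrete memoryless correlated sources (DMCS) over a cooperative relay network. A single-letter sufficient condition is proved in which the channel inputs and relay descriptions may depend on the local sources. It contains the main theorem of Yassaee and Aref and is strictly weaker. It follows from a second coding theorem, which allows an interactive inner code.

The second theorem is applied to single-antenna Gaussian networks of arbitrary topology, with fixed gains and power $P\to\infty$. We assume that the only high-SNR bottlenecks are the receivers of the least informed destinations, and we add a connectivity assumption when there are several of these. The optimal number of source symbols per channel use is then $[\log(1+\beta P)-o(1)]/\sigma_*$. Here $\sigma_*$ is the largest conditional source entropy at a destination, and $\beta$ measures how much coherent combining the sources and the directed paths permit. When every node observes a source, the result covers all gains that allow a positive rate, all destination sets, and almost every source distribution. For one destination without a source, $\beta$ is the value of a semidefinite program, and we determine exactly when it equals the gain of independent inputs or of the cut-set bound.

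## I. Introduction

Suppose that several sensors record one physical process and report to collecting nodes over a shared medium. The dependence between their records reduces the amount of data to be sent. It can also make their signals dependent, and so can anything that they overhear. This leads to the following question.

*How much does dependence between channel inputs add to the ability of a cooperative network to multicast correlated sources?*

Yassaee and Aref [1, Theorem 2] gave a sufficient condition for multicasting a DMCS over an arbitrary memoryless network. For independent messages it is the noisy network coding bound, also obtained in [2]. Its channel inputs are independent of the sources and, apart from time sharing, of one another. Cover, El Gamal and Salehi [3] introduced source-dependent inputs for the multiple-access channel. Their method was extended to multiple-access relay channels in [4] and to hybrid coding in [5]. Lee and Chung [6] developed a framework that can express many such random coding schemes on an unfolded network. For a single source, the general network bounds of [7], [8] allow dependent relay inputs.

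For Gaussian networks with $V$ nodes, the known general approximations have gaps linear in $V$ [1], [7], [9]. The gap in [1] is $\frac32V-1$ bits, and noisy network coding gives about $1.3V$ bits for multi-source multicast; see [10]. Kolte, Özgür and El Gamal [10] reduced the gap to order $\log V$ when the minimum cut has bounded rank. A uniformly sublinear gap to the cut-set bound is impossible [11].

Vanishing gaps are known in particular settings. Amplify-and-forward approaches the cut-set bound in layered single-source networks whose last hop is the bottleneck [12]. For the two-user Gaussian multiple-access channel, Lapidoth and Tinguely [13] gave a necessary condition in terms of maximal correlation and found the high-SNR distortion of Gaussian sources.

In this paper, we first extend the theorem of [1] to source-dependent inputs (Theorem 1) and to interactive inner codes (Theorem 2). These results combine the ideas of [1]–[3] with coding over blocks of interaction, as in [14]. Our principal result, Theorem 3, shows that the extension is asymptotically optimal for the destination-limited Gaussian networks of Definition 4. These networks may have cycles, feedback and side information. The answer can lie strictly between the bound of [1] and the cut-set bound, at a distance of order $\log V$ from each. Theorem 3 concerns fixed gains and large power, so it does not replace approximations that are uniform in the gains. It does not cover the classical three-node relay channel.

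The Gaussian scheme uses several earlier ideas. A node can cancel its own signal and so learn what the destination does not, as in feedback schemes [15]. Sums of many source letters turn maximal correlation into Gaussian correlation [16]. Coarse quantization makes forwarded noise inexpensive [10]. The main new step is to deliver the data needed for cooperation along arbitrary directed paths while every bottleneck receiver continues to obtain fresh information.

Section II gives the model. Section III proves a necessary condition for Gaussian networks, and Section IV shows how to evaluate it. Section V contains the general coding theorems. Section VI proves the Gaussian result, and Section VII compares it with earlier bounds. Section VIII concludes.

## II. Preliminaries and Definitions

### A. Notation

Logarithms have base 2. We write $X_{\mathcal W}=(X_v:v\in\mathcal W)$ and $X^n=(X_1,\dots,X_n)$. Entropy $H$ is taken with respect to counting measure for discrete variables and Lebesgue measure for continuous ones. For a random complex vector, $|F|$ is its Euclidean length and $\|F\|^2=\mathbb E|F|^2$.

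### B. Functional Representation and Maximal Correlation

**Lemma 1** (Li and El Gamal [17, Theorem 1 and (2)]). *Let $A,Y,\hat Y$ have finite alphabets, and put $I=I(Y;\hat Y|A)$. The variable $\hat Y$ can be realized as a function of $(A,Y,R)$, with $R$ independent of $(A,Y)$, so that*
$$H(\hat Y|A,R)\le I+\log(I+1)+4 .$$

The maximal correlation $\rho(A;B)$ is the $L^2$ norm of the operator $f\mapsto\mathbb E[f(A)|B]$ on zero-mean functions. It is zero exactly when $A$ and $B$ are independent. For finite alphabets, it is less than one if the joint p.m.f. is strictly positive [16].

### C. System Model

The nodes are $\mathcal V=\{1,\dots,V\}$, and the destinations form a nonempty set $\mathcal D\subseteq\mathcal V$. Node $v$ observes the component $U_v$ of a finite-alphabet DMCS. At a node without a source, $U_v$ is constant. The channel $p(y_{\mathcal V}|x_{\mathcal V})$ is memoryless. It either has finite alphabets or is Gaussian:
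$$Y_v=\sum_u h_{uv}X_u+Z_v,\qquad h_{vv}=0,$$
with independent noises $Z_v\sim\mathcal{CN}(0,1)$.

**Definition 1.** In a $(k,n)$ code, $X_{v,t}$ is a function of $(U_v^k,Y_v^{t-1})$, and each $d\in\mathcal D$ estimates $U_{\mathcal V}^k$ from $(U_d^k,Y_d^n)$. In the Gaussian case we require $\sum_t\mathbb E|X_{v,t}|^2\le nP$. A rate $\tau$ is *achievable* if there are codes with $k\to\infty$, $\liminf k/n\ge\tau$ and vanishing error probability. The largest achievable rate is $\tau^*$.

Reliable multicasting in the sense of [1] is achievability of rate 1. Put
$$\sigma(\mathcal W)=H(U_{\mathcal W}|U_{\mathcal W^C}),\qquad \sigma_*=\max_{d\in\mathcal D}H(U_{\mathcal V}|U_d).$$
We assume $\sigma_*>0$. The destinations that attain this maximum are called *critical* and form the set $\mathcal D_*$. A *cut* is a pair $(\mathcal W,d)$ with $d\in\mathcal D\setminus\mathcal W$. It is *active* if $\sigma(\mathcal W)>0$.

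A Gaussian network has an edge $u\to v$ when $h_{uv}\ne0$. The ancestor set $\mathrm{An}(v)$ consists of $v$ and all nodes with a directed path to $v$. The rank of the matrix $(h_{uv})_{u\in\mathcal W,\,v\notin\mathcal W}$ is denoted by $\mathrm{rk}(\mathcal W)$.

## III. A Necessary Condition for Gaussian Networks

The cut-set bound allows arbitrary dependence between inputs. A node, however, can use only what originates at its ancestors.

**Definition 2.** Let $\xi_1,\dots,\xi_V$ be independent, uniform on $[0,1]$, and independent of the sources. A *$j$-letter family* $F$ assigns to each node $u$ a square-integrable function $F_u$ of $(U^j_{\mathrm{An}(u)},\xi_{\mathrm{An}(u)})$. The values lie in $\mathbb C^N$, where $N$ is arbitrary. The family is *admissible* if $\|F_u\|\le1$ for all $u$. Put
$$F^{(d)}=\sum_uh_{ud}F_u,\qquad \beta_d(F)=\big\|F^{(d)}-\mathbb E[F^{(d)}|U_d^j]\big\|^2 .$$
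Let $\beta^{(j)}$ be the supremum of $\min_{d\in\mathcal D_*}\beta_d(F)$ over admissible $j$-letter families. The *coherent gain* is $\beta=\sup_j\beta^{(j)}$.

Independent random signs and the triangle inequality give, respectively,
$$\beta_{\rm ind}:=\min_{d\in\mathcal D_*}\sum_u|h_{ud}|^2\ \le\ \beta\ \le\ \beta_{\rm cut}:=\min_{d\in\mathcal D_*}\Big(\sum_u|h_{ud}|\Big)^2 .$$

**Proposition 1.** *For every Gaussian network, DMCS and power $P$,*
$$\tau^*\sigma_*\le\log(1+\beta P).$$

*Proof.* Fix a $(k,n)$ code, and realize $Z_w^n$ as a function of $\xi_w$. By induction on $t$, the input $X_{u,t}$ is a function of $(U^k_{\mathrm{An}(u)},\xi_{\mathrm{An}(u)})$. Hence $F_u=X_u^n/\sqrt{nP}$ is an admissible $k$-letter family.

The noise $Z_{d,t}$ is independent of $(U^k_{\mathcal V},X_{\mathcal V,t},Y_d^{t-1})$. This has two consequences:
$$H(Y_d^n|U_{\mathcal V}^k)\ge n\log\pi e,\qquad \big\|Y_d^n-\mathbb E[Y_d^n|U_d^k]\big\|^2=n(1+P\beta_d(F)).$$
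For $d\in\mathcal D_*$, Fano's inequality and the Gaussian maximum-entropy bound now give
$$k(\sigma_*-o(1))\le I(U_{\mathcal V}^k;Y_d^n|U_d^k)\le n\log(1+P\beta_d(F)).$$
Minimize over $d\in\mathcal D_*$. ∎

For the two-user multiple-access channel, this is the lossless case of [13, Remark 4.1].

## IV. Evaluation of the Coherent Gain

The first lemma reduces $\beta^{(j)}$ to a finite problem. Its treatment of the variables $\xi_w$ is the covariance decomposition of Kela et al. [18].

**Lemma 2.** *Without changing any $\|F_u\|$ or $\beta_d(F)$, a $j$-letter family can be replaced by one of the form*
$$F_u=G_u(U^j_{\mathrm{An}(u)})+\sum_{w\in\mathrm{An}(u)}\zeta_w\,b_{uw},\tag{1}$$
*where $\zeta_w=\operatorname{sign}(\xi_w-\frac12)$ and the vectors $b_{uw}$ are deterministic. Moreover, $\beta^{(j)}$ is attained and is the value of a finite semidefinite program.*

*Proof.* See Appendix A.

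**Lemma 3.** *Let $\rho=\max\{\rho(U_{\mathrm{An}(u)};U_d):d\in\mathcal D_*,\ u\to d\}$. Then*
$$0\le\beta-\beta^{(j)}\le\rho^{2j}\max_{d\in\mathcal D_*}\Big(\sum_u|h_{ud}|\Big)^2 .$$
*In particular, $\beta=\beta^{(1)}$ if the critical destinations have no sources.*

*Proof.* See Appendix B.

Feedback from a destination with a source makes $\rho=1$. The nodes that receive such feedback can be treated separately.

**Lemma 4.** *Let $\mathcal D_*=\{d\}$ and $\mathcal I=\{u:u\to d,\ d\in\mathrm{An}(u)\}$. Define $\beta^\circ$ like $\beta$, omitting the terms $u\in\mathcal I$ from $F^{(d)}$. Then*
$$\sqrt\beta=\sqrt{\beta^\circ}+\sum_{u\in\mathcal I}|h_{ud}| .$$

*Proof.* The triangle inequality gives the upper bound. For the lower bound, take any admissible family. Let $\Delta$ be $\sum_{u\notin\mathcal I}h_{ud}F_u$ minus its conditional mean given $U_d^j$. It depends only on variables of $\mathrm{An}(d)$, and $\mathrm{An}(d)\subseteq\mathrm{An}(u)$ for $u\in\mathcal I$. For these $u$, set $F_u=(\bar h_{ud}/|h_{ud}|)\Delta/\|\Delta\|$. If $\Delta=0$, use $\zeta_d$ times a unit vector in place of $\Delta/\|\Delta\|$. ∎

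The proof of Lemma 3 also applies to $\beta^\circ$, with the maximum defining $\rho$ restricted to $u\notin\mathcal I$. For a strictly positive source p.m.f., that maximum is less than one. Thus, with one critical destination and such a source, finite semidefinite programs approximate $\beta$ with an explicit error that is exponentially small in $j$.

## V. Feasibility Constraints with Source-Dependent Inputs

**Theorem 1.** *A DMCS can be multicast at rate 1 over a finite-alphabet network if there is a p.m.f. on finite alphabets of the form*
$$p(q)\,p(u_{\mathcal V})\Big[\prod_v p(x_v|u_v,q)\,p(\hat y_v|u_v,x_v,y_v,q)\Big]p(y_{\mathcal V}|x_{\mathcal V})$$
*such that every active cut $(\mathcal W,d)$ satisfies*
$$\begin{aligned}H(U_{\mathcal W}|U_{\mathcal W^C})<{}&I(X_{\mathcal W};Y_d\hat Y_{\mathcal W^C\setminus\{d\}}|X_{\mathcal W^C}U_{\mathcal W^C}Q)\\&-I(Y_{\mathcal W};\hat Y_{\mathcal W}|X_{\mathcal V}U_{\mathcal V}Y_d\hat Y_{\mathcal W^C\setminus\{d\}}Q).\end{aligned}\tag{2}$$

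**Remark 1.** If the inputs and test channels ignore the sources, (2) is the condition of [1, Theorem 2]. For a multiple-access channel, it is the condition of [3] without a common-part auxiliary.

**Example 1.** The improvement is strict even for a deterministic network and a strictly positive source p.m.f. Let nodes 1 to 4 have binary inputs, let node 5 be the destination, and let
$$Y_3=X_1\wedge X_2,\qquad Y_4=X_1\vee X_2,\qquad Y_5=(X_3,X_4).$$
Let $U_1$ have p.m.f. $(0.4,0.3,0.3)$, so that $H(U_1)\approx1.571$. Obtain $U_2$ from $U_1$ through a ternary symmetric channel with small crossover probability. The condition of [1] fails, because inputs that are independent given $Q$ have $H(Y_3Y_4|Q)=H(X_1+X_2|Q)\le1.5$.

In Theorem 1, take $\hat Y_v=Y_v$ and uniform $X_3,X_4$. For the three source values, let $\Pr(X_1=1|U_1)$ be $0,\frac19,1$, and let $\Pr(X_2=1|U_2)$ be $\frac16,1,1$. At zero crossover, $X_1+X_2$ is uniform on three values. The right side of (2) is then at least $\log3\approx1.585$ whenever $\mathcal W$ contains both source nodes. If $\mathcal W$ contains exactly one of them, the right side is positive and the left side is zero. By continuity, (2) holds for small positive crossover probability.

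We derive Theorem 1 from a statement in which the nodes may also interact before they form their descriptions.

**Definition 3.** A *$(k,m)$ round* uses a public variable $Q$ and private variables $S_1,\dots,S_V$, called seeds. These are mutually independent, independent of the sources, and possibly continuous. Put $M_v=(U_v^k,S_v)$. For $t\le m$, node $v$ sends a function of $(Q,M_v,Y_v^{t-1})$. It then forms a discrete description $\hat Y_v$, of finite entropy, as a function of $(Q,M_v,Y_v^m)$. In the Gaussian case we require $\sum_t\mathbb E|X_{v,t}|^2<mP$. The *flow* across a cut is
$$\Phi_d(\mathcal W)=H(\hat Y_{\mathcal W^C}Y_d^m|M_{\mathcal W^C}Q)-H(\hat Y_{\mathcal V}Y_d^m|M_{\mathcal V}Q).\tag{3}$$

These entropies are finite. In the Gaussian case this holds because $Y_d^m$ has finite power and its conditional densities given $(M_{\mathcal T},Q)$ or $(S_{\mathcal T},Q)$, for any node set $\mathcal T$, are at most $\pi^{-m}$.

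**Theorem 2.** *Consider a finite-alphabet or Gaussian network. If a $(k,m)$ round satisfies $k\sigma(\mathcal W)<\Phi_d(\mathcal W)$ for every active cut, then the rate $k/m$ is achievable.*

Theorem 2 is proved in Subsections A and B.

*Proof of Theorem 1.* Write $X_v$ as a function of $(Q,U_v,S_v)$, with independent finite-valued seeds. Take $n$ independent copies and put $A_v=(Q^n,U_v^n,S_v^n)$. Apply Lemma 1 to $(A_v,Y_v^n,\hat Y_v^n)$ at each node, using variables $R_v$ that are independent of each other and of all the $A$'s and $Y$'s. With public variable $(Q^n,R_{\mathcal V})$, this is an $(n,n)$ round. Once $R_{\mathcal V}$ is averaged out, the $n$ letters are i.i.d. with the prescribed law.

Let $\eta_v=H(\hat Y_v|QU_vX_vY_v)$. For $\mathcal T\ni d$, put $J_{\mathcal T}=I(R_{\mathcal T};A_{\mathcal T}\hat Y^n_{\mathcal T}Y_d^n)$. Independence of the $R_v$ and Lemma 1 give
$$J_{\mathcal T}\ge\sum_{v\in\mathcal T}I(R_v;\hat Y_v^n|A_v)\ge n\sum_{v\in\mathcal T}\eta_v-O(\log n).$$
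In the other direction,
$$J_{\mathcal T}\le I(R_{\mathcal T};A_{\mathcal T}Y^n_{\mathcal T}\hat Y^n_{\mathcal T})=n\sum_{v\in\mathcal T}\eta_v .$$
The variables $R_{\mathcal T^C}$ are independent of all those appearing in $J_{\mathcal T}$, and the seeds act only through the inputs. Therefore
$$\tfrac1nH(\hat Y^n_{\mathcal T}Y_d^n|A_{\mathcal T}R_{\mathcal V})\to H(\hat Y_{\mathcal T}Y_d|X_{\mathcal T}U_{\mathcal T}Q)-\sum_{v\in\mathcal T}\eta_v .$$
Subtracting the case $\mathcal T=\mathcal V$ from the case $\mathcal T=\mathcal W^C$ shows that $\Phi_d(\mathcal W)/n$ tends to
$$I(X_{\mathcal W}U_{\mathcal W};\hat Y_{\mathcal W^C}Y_d|X_{\mathcal W^C}U_{\mathcal W^C}Q)-I(Y_{\mathcal W};\hat Y_{\mathcal W}|X_{\mathcal V}U_{\mathcal V}Y_d\hat Y_{\mathcal W^C}Q).$$
By the factorization of the p.m.f., we may delete $U_{\mathcal W}$ from the first term and $\hat Y_d$ from both terms. This leaves the right side of (2), so Theorem 2 applies for large $n$. ∎

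### A. Nodes Treated as Noise

This step follows [1, Section V-B]. Fix a destination $d$, and call $O_v=(U_v^k,\hat Y_v)$ the *record* of node $v$. For $\mathcal T\ni d$ and $\mathcal W\not\ni d$, put
$$g(\mathcal T)=H(O_{\mathcal T}Y_d^m|S_{\mathcal T}Q),\qquad \phi(\mathcal W)=g(\mathcal W^C)-g(\mathcal V).$$
Then $\phi(\mathcal W)=\Phi_d(\mathcal W)-k\sigma(\mathcal W)$. By hypothesis, there is a $\gamma>0$, common to all destinations, such that $\phi\ge\gamma$ on active cuts.

Let $\mathcal Z$ minimize $\phi$ over subsets of $\mathcal V\setminus\{d\}$, and put $\mathcal V'=\mathcal V\setminus\mathcal Z$. Since $\phi(\mathcal Z)\le\phi(\emptyset)=0$, we have $\sigma(\mathcal Z)=0$. It is therefore enough for $d$ to recover $U_{\mathcal V'}$. For $\mathcal W\subseteq\mathcal V'\setminus\{d\}$, define
$$\phi'(\mathcal W)=g(\mathcal V'\setminus\mathcal W)-g(\mathcal V')=\phi(\mathcal W\cup\mathcal Z)-\phi(\mathcal Z).$$
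By the choice of $\mathcal Z$,
$$\phi'(\mathcal W)\ge0\ \text{ always},\qquad \phi'(\mathcal W)\ge\gamma\ \text{ if }\sigma(\mathcal W\cup\mathcal Z)>0.\tag{4}$$

### B. Coding over Rounds (Proof of Theorem 2)

Let $c=H(O_{\mathcal V})+1$. Choose $L$ with $(L-V)\gamma\ge Vc+2$, fix $B>L$, and put $\delta=1/(2B)$. We use $B$ blocks of $n$ rounds each.

*Codebook generation.* Draw the public variables of all rounds independently. For every node $v$, block $b$ and possible history of records of $v$ in blocks $1,\dots,b-1$, draw an independent i.i.d. sequence of $n$ seeds. For the last $L$ blocks, also draw dummy source sequences with the source distribution. They are part of the code.

*Encoding at node $v$.* In each block, the node performs $n$ rounds with the seeds indexed by its actual history. It uses its true source in the first $B-L$ blocks and the dummy source afterwards. Averaged over the code, the $nB$ rounds are i.i.d.

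*Decoding at node $d$.* Let $p(\mathbf o_{\mathcal T},\mathbf y_d|\mathbf s_{\mathcal T},\mathbf q)$ denote the product density for one block. For $\mathcal T\subset\mathcal V'$, we use the version obtained from that for $\mathcal V'$ by summing over the other records and averaging over the other seeds.

A *candidate* is a choice of records for all nodes of $\mathcal V'$ in all blocks that agrees with the true records of $d$. It determines seeds through the codebook. It *passes* a block if, in that block, $p(\mathbf o_{\mathcal V'})\ge2^{-nc}$ and
$$\big|\log p(\mathbf o_{\mathcal T},\mathbf y_d|\mathbf s_{\mathcal T},\mathbf q)+ng(\mathcal T)\big|\le n\delta\qquad(d\in\mathcal T\subseteq\mathcal V').\tag{5}$$
The decoder selects any candidate that passes all blocks and outputs its first $B-L$ source blocks.

*Error probability analysis.* By the law of large numbers, the true candidate passes all blocks with probability tending to one. Condition on the entire true transmission, including the seeds that were used. The codebook entries that were not read remain independent, with their original distribution.

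For a candidate, let $\mathcal W_b$ be the set of nodes whose records differ from the truth somewhere in blocks $1,\dots,b$. Then
$$\emptyset=\mathcal W_0\subseteq\mathcal W_1\subseteq\dots\subseteq\mathcal W_B\subseteq\mathcal V'\setminus\{d\}.$$
Fix such a chain. Given the codebooks of blocks $1,\dots,b-1$, consider a partial candidate that follows the chain and passes those blocks. We bound its expected number of extensions that follow the chain and pass block $b$.

If $\mathcal W_b\ne\mathcal W_{b-1}$, there are at most $2^{nc}$ extensions. This case occurs at most $V$ times.

Suppose that $\mathcal W_b=\mathcal W_{b-1}=\mathcal W$, and put $\mathcal T=\mathcal V'\setminus\mathcal W$. The seeds and records of $\mathcal T$ are the true ones, while the seeds $\tilde{\mathbf S}_{\mathcal W}$ are unread entries. If (5) fails for $\mathcal T$, no extension passes. Otherwise, (5) for $\mathcal V'$ bounds the expected number by
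$$\begin{aligned}2^{n(g(\mathcal V')+\delta)}\,\mathbb E\sum_{\mathbf o_{\mathcal W}}p(\mathbf o_{\mathcal W},\mathbf o_{\mathcal T},\mathbf y_d|\tilde{\mathbf S}_{\mathcal W},\mathbf s_{\mathcal T},\mathbf q)&=2^{n(g(\mathcal V')+\delta)}\,p(\mathbf o_{\mathcal T},\mathbf y_d|\mathbf s_{\mathcal T},\mathbf q)\\&\le2^{-n(\phi'(\mathcal W)-2\delta)} .\end{aligned}$$

Now let a passing candidate have a wrong source letter in a block $b_0\le B-L$. This letter and the true letter both have positive probability, and they agree on $\mathcal V'\setminus\mathcal W_{b_0}$. Hence $\sigma(\mathcal W_b\cup\mathcal Z)>0$ for all $b\ge b_0$. By (4), the expected number of passing candidates with any one such chain is at most
$$2^{n(Vc-(L-V)\gamma+2B\delta)}\le2^{-n}.$$
There are at most $(B+1)^V$ chains, so the error probability vanishes at every destination.

In the Gaussian case, let a node send zero whenever its next symbol would bring its total energy above $nBmP$. By the law of large numbers, this happens with vanishing probability. Fixing a good realization of the code gives the rate $k(B-L)/(mB)$. Letting $B\to\infty$ completes the proof. ∎

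## VI. Slepian–Wolf Coding over Gaussian Networks at High SNR

Let $\mathcal N$ be the set of nodes with an edge to at least one critical destination.

**Definition 4.** A Gaussian network with a DMCS is *destination-limited* if the following conditions hold.

- **(C1)** Every active cut $(\mathcal W,d)$ has $\mathrm{rk}(\mathcal W)\ge1$. Moreover, $\sigma(\mathcal W)<\mathrm{rk}(\mathcal W)\,\sigma_*$ unless $d\in\mathcal D_*$ and $\mathcal W=\mathcal V\setminus\{d\}$.
- **(C2)** $\mathcal N\cap\mathcal D_*=\emptyset$, and every node of $\mathcal N$ is an ancestor of every critical destination.

The first part of (C1) is necessary for a positive rate. Condition (C2) is automatic when there is one critical destination.

**Theorem 3.** *For a fixed destination-limited Gaussian network and DMCS,*
$$\tau^*\sigma_*=\log(1+\beta P)-o(1)\qquad(P\to\infty).$$

**Remark 2.** Since $\sigma(\mathcal W)=H(U_{\mathcal V})-H(U_{\mathcal W^C})$, the hypothesis holds in the following two settings.

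1. Every source alphabet has at least two letters, the p.m.f. is strictly positive, the entropies $H(U_d)$, $d\in\mathcal D$, are distinct, and every node is an ancestor of every destination. The last requirement is necessary for a positive rate. The requirements on the p.m.f. hold almost everywhere, since $H(U_d)-H(U_{d'})$ is a nonconstant analytic function on the open simplex.
2. The destinations have no sources and no outgoing edges, and their gain vectors $(h_{ud})_u$ are pairwise nonparallel. Every other node has a nonconstant source and is an ancestor of every destination. Here $\sigma(\mathcal W)=\sigma_*$ forces $\mathcal W^C\subseteq\mathcal D$, and then $|\mathcal W^C|\ge2$ forces rank at least two.

*Proof of Theorem 3.* The upper bound is Proposition 1. For the lower bound we construct a round and apply Theorem 2. Asymptotic notation refers to $P\to\infty$, with the parameters $\epsilon$ and $\lambda$ below held fixed.

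### A. Coherent Symbols

By (C1), $\beta\ge\beta_{\rm ind}>0$. Fix $\epsilon\in(0,\frac14)$ and an admissible $j$-letter family of the form (1) with $\beta_d(F)>(1-\epsilon)\beta$ for all $d\in\mathcal D_*$. Extend each $G_u$ by zero outside the source support.

The sign $\zeta_w$ will be part of the seed of $w$, with one exception. For critical $d$, the sign $\zeta_d$ is held by a fixed node with an edge to $d$. By (C2), this node is not critical. It also belongs to $\mathrm{An}(u)$ whenever $d$ does. Thus $F_u$ still depends only on data held in $\mathrm{An}(u)$, and critical destinations hold no signs.

A *sample* consists of $j$ source letters, one set of signs, and a public vector $a$ uniform on $\{\pm1,\pm\mathrm i\}^N$. From $\ell$ independent samples, form
$$T_u=\frac1{\sqrt\ell}\sum_{i=1}^{\ell}a_i^{\mathsf T}F_{u,i}\quad(u\in\mathcal N),\qquad T_u=0\quad(u\notin\mathcal N).$$
Each $T_u$ takes finitely many values, and $\mathbb E|T_u|^2\le1$. Let $C_d$ consist of the $\ell$ public vectors and the $\ell j$ letters of $U_d$.

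**Lemma 5.** *Let the $\Gamma_u$ be independent $\mathcal{CN}(0,1)$ variables, independent of the samples. For large enough $\ell$, every $d\in\mathcal D_*$ satisfies*
$$H\Big(\sum_uh_{ud}\big(\sqrt{1-2\epsilon}\,T_u+\sqrt\epsilon\,\Gamma_u\big)\,\Big|\,C_d\Big)\ge\log\big(\pi e(1-3\epsilon)\beta\big).$$

*Proof.* See Appendix C.

We fix such an $\ell$.

### B. Construction of the Round

Fix an integer $\lambda>V^2$, and put $m_1=\lceil(\log P)^2\rceil$. The round begins with one *exchange phase* of $m_1+V$ slots for each pair $(w,u)$ with $u\in\mathcal N$ and $w\in\mathrm{An}(u)\setminus\{u\}$. Let $m_0$ be the total number of exchange slots. They are followed by $m_2=\lambda m_1$ *main slots*. With $m=m_0+m_2$,
$$m_0/m\le V^2/\lambda+o(1).\tag{6}$$

Each main slot has its own $\ell$ samples. This uses $m_2\ell j$ source letters, which for large $P$ is less than the value of $k$ chosen below. Divide the main slots into $m_1$ groups of $\lambda$. The letters and signs that $w$ holds for one group range over a finite set that does not depend on $P$. A fixed injection of this set into $[0,1]$ gives numbers $e_{w,1},\dots,e_{w,m_1}$. Put $e_{w,t}=0$ for $t>m_1$.

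*Exchange phase $(w,u)$.* Number the slots of the phase from 1, and put $Y_{v,0}=0$. The nodes send
$$X_{u,t}=\tfrac{\sqrt P}{8}\,\Gamma_t,\qquad X_{v,t}=\alpha_vY_{v,t-1}+\mathbf 1\{v=w\}\tfrac{\sqrt P}{8}\,e_{w,t}\quad(v\ne u).\tag{7}$$
The $\Gamma_t$ are fresh independent $\mathcal{CN}(0,1)$ components of the seed of $u$. They spread through the network and occupy every critical receiver, while $u$ can cancel them.

To choose the $\alpha_v$, consider distinct nodes $a\in\mathrm{An}(b)$ at distance $r$. Let $\kappa_{ab}$ be the sum, over shortest paths from $a$ to $b$, of the product of the edge gains and the $\alpha$'s of the interior nodes. Distinct shortest paths have distinct sets of interior nodes, so $\kappa_{ab}$ is a nonzero polynomial in the $\alpha$'s. Let $\nu$ be the operator norm of the gain matrix. We fix values
$$|\alpha_v|\le\min\{1,1/(2\nu)\}$$
at which all these polynomials are nonzero. If $a=u$ or $b=u$, a symbol injected at $a$ in slot $t$ of (7) first reaches $Y_b$ in slot $t+r-1$, with coefficient $\kappa_{ab}$.

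By (7),
$$\|X_{\mathcal V,t}\|\le\tfrac12\|X_{\mathcal V,t-1}\|+\sqrt V+\tfrac14\sqrt P .$$
Hence $\|X_{\mathcal V,t}\|\le2\sqrt V+\frac12\sqrt P<\sqrt P$ for large $P$. The same recursion shows that the total noise in each output is Gaussian with variance at most $c_1=1+4V\nu^2$.

Node $u$ subtracts the contribution of the $\Gamma_t$ from its output. It then estimates $e_{w,1},e_{w,2},\dots$ in order. Each estimate uses the first slot that the symbol reaches, after the earlier symbols have been subtracted. The signal points are separated by a constant times $\sqrt P$, so each decision is the first wrong one with probability $e^{-\Omega(P)}$. There are at most $V^2m_1$ decisions in the round. All are therefore correct with probability tending to one.

Let $\tilde T_{u,t}$ be the coherent symbol that $u$ computes from its estimates for main slot $t$. Let $\Lambda$ be the array $(\tilde T_{u,t}-T_{u,t})$. Its entries lie in a fixed finite set, and $\Pr(\Lambda\ne0)\to0$. Thus
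$$H(\Lambda)=o(m).\tag{8}$$

*Main slots.* Using fresh independent $\mathcal{CN}(0,1)$ seed components $\Gamma_{v,t}$, node $v$ sends
$$X_{v,t}=\sqrt P\big(\sqrt{1-2\epsilon}\,\tilde T_{v,t}+\sqrt\epsilon\,\Gamma_{v,t}\big).$$
The power is at most $(1-\epsilon+o(1))P<P$.

*Descriptions.* For every real and imaginary part $y$ of its main-slot outputs, node $v$ includes $\lfloor y/\log P+D\rfloor$ in $\hat Y_v$. The dithers $D$ are independent, uniform on $[0,1]$, and public.

Given $(M_{\mathcal V},Q,\Lambda)$, the main-slot inputs are known. Each recorded integer differs from its noiseless counterpart by an integer whose expected absolute value is $\mathbb E|\mathrm{Re}\,Z|/\log P$. The entropy of an integer variable tends to zero with its first absolute moment. Together with (8), this gives
$$H(\hat Y_{\mathcal V}|M_{\mathcal V}Q)=o(m).\tag{9}$$

### C. Flows across the Cuts

**Claim 1.** *There is a constant $c_3$, independent of $\lambda$ and $P$, such that for $d\in\mathcal D_*$,*
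$$\tfrac1m\Phi_d(\mathcal V\setminus\{d\})\ge\log P+\theta-o(1),\qquad\theta=\log((1-3\epsilon)\beta)-c_3/\lambda .$$

*Proof of Claim 1.* By (3) and (9), the flow is at least
$$H(Y_d^m|M_dQ)-H(Y_d^m|M_{\mathcal V}Q)-o(m).$$
The noise bound for the exchange slots and (8) give
$$H(Y_d^m|M_{\mathcal V}Q)\le m\log\pi e+m_0\log c_1+o(m).\tag{10}$$

Let $Y^{\rm ex}$ be the exchange-slot outputs of $d$. Let $Y'$ be the main-slot outputs that $d$ would receive with $T$ in place of $\tilde T$. The true main-slot outputs differ from $Y'$ by a function of $\Lambda$. Therefore
$$H(Y_d^m|M_dQ)\ge H(Y'|M_dQ)+H(Y^{\rm ex}|Y'M_dQ)-H(\Lambda).\tag{11}$$
The main slots use independent samples, of which $(M_d,Q)$ reveals only the variables $C_d$. Adding independent noise does not reduce entropy, so Lemma 5 gives
$$H(Y'|M_dQ)\ge m_2\log\big(\pi e(1-3\epsilon)\beta P\big).\tag{12}$$

Expand the second term of (11) by the chain rule in time order. Consider a phase $(w,u)$. By (C2), $u\ne d$ and $u$ has a finite distance $r$ to $d$. For $t\ge r$, the output $Y_{d,t}$ contains the term $\frac{\sqrt P}{8}\kappa_{ud}\Gamma_{t-r+1}$. The variable $\Gamma_{t-r+1}$ is independent of the collection consisting of the rest of $Y_{d,t}$, all earlier outputs of $d$, and $(Y',M_d,Q)$. Such a slot therefore contributes at least $\log(\pi e|\kappa_{ud}|^2P/64)$.

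At most $V^3$ exchange slots have $t<r$. Each contributes at least $\log\pi e$, because of its receiver noise. Since $\log P=o(m)$, combining these bounds with (10)–(12) yields
$$\Phi_d(\mathcal V\setminus\{d\})\ge m\log P+m_2\log((1-3\epsilon)\beta)-c_2m_0-o(m),$$
where $c_2\ge0$ depends only on the gains. Divide by $m$ and use (6). □

**Claim 2.** *Every active cut satisfies*
$$\tfrac1m\Phi_d(\mathcal W)\ge(1-V^2/\lambda-o(1))\,\mathrm{rk}(\mathcal W)\log P .$$

*Proof of Claim 2.* By the chain rule and (9),
$$\begin{aligned}\Phi_d(\mathcal W)&=I(M_{\mathcal W};\hat Y_{\mathcal W^C}Y_d^m|M_{\mathcal W^C}Q)-H(\hat Y_{\mathcal W}|\hat Y_{\mathcal W^C}Y_d^mM_{\mathcal V}Q)\\&\ge H(\hat Y_{\mathcal W^C}|M_{\mathcal W^C}Q)-o(m).\end{aligned}$$
Condition further on all sources, noises and seed components except the main-slot variables $\Gamma_{v,t}$ with $v\in\mathcal W$. The main slots are then independent. In each of them, some $s=\mathrm{rk}(\mathcal W)$ outputs in $\mathcal W^C$ form a Gaussian vector whose density is $O(P^{-s})$. A quantization cell for these outputs has volume $(\log P)^{2s}$. Each main slot thus contributes at least $s(\log P-2\log\log P)-O(1)$. The claim follows from (6). □

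Finally, take
$$k=\big\lfloor m(\log P+\theta-\epsilon)/\sigma_*\big\rfloor .$$
For large $P$, Claim 1 verifies the hypothesis of Theorem 2 on the cuts $\mathcal V\setminus\{d\}$ with $d\in\mathcal D_*$. On any other active cut,
$$k\sigma(\mathcal W)/m=(\sigma(\mathcal W)/\sigma_*)\log P+O(1).$$
By (C1) and Claim 2, the hypothesis holds there too, provided that $\lambda$ is large enough and then $P$ is large enough. Hence
$$\liminf_{P\to\infty}(\tau^*\sigma_*-\log P)\ge\theta-\epsilon .$$
Let $\lambda\to\infty$ and then $\epsilon\to0$. ∎

## VII. Comparison with Earlier Bounds and Sum Capacity

Throughout this section, the network is destination-limited and has one destination $d$, which has no source. Then $\beta=\beta^{(1)}$ by Lemma 3.

At rate $\tau$, the condition of [1] has $\tau\sigma(\mathcal W)$ on its left side. Its inputs are independent given $Q$. For every choice of its auxiliary variables, the cut $\mathcal V\setminus\{d\}$ therefore forces
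$$\tau\sigma_*\le\log(1+\beta_{\rm ind}P).$$
The cut-set bound permits $\tau\sigma_*=\log(\beta_{\rm cut}P)+o(1)$. To see this, let the nodes other than $d$ put a fraction $1-\epsilon$ of their power into one phase-aligned Gaussian signal and the rest into independent Gaussian signals. By (C1), all other cuts have slack for large $P$. The next result determines when either earlier bound is asymptotically correct.

**Corollary 1.**

1. *$\beta=\beta_{\rm ind}$ if and only if, for all distinct $u,u'\in\mathcal N$, the sets $\mathrm{An}(u)$ and $\mathrm{An}(u')$ are disjoint and $U_{\mathrm{An}(u)}$ is independent of $U_{\mathrm{An}(u')}$.*
2. *$\beta=\beta_{\rm cut}$ if and only if the nodes of $\mathcal N$ have a common ancestor, or some nonconstant random variable is a function of $U_{\mathrm{An}(u)}$ for every $u\in\mathcal N$.*

*Proof.* We may center every $F_u$. Under the condition in part 1, the $F_u$ are pairwise orthogonal, so $\beta=\beta_{\rm ind}$. If the condition fails for $u,u'$, these nodes have positively correlated, centered, unit-variance functions. These are either a shared sign or functions attaining the maximal correlation. Place the two functions in one coordinate with aligned phases, and give each other node its own sign in a separate coordinate. Then $\beta_d(F)>\beta_{\rm ind}$.

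For part 2, take an optimal centered family of the form (1). Equality in the triangle inequality forces all the vectors $(h_{ud}/|h_{ud}|)F_u$, $u\in\mathcal N$, to coincide and have norm one. If their common value has a nonzero coefficient of some $\zeta_w$, then $w$ is a common ancestor. Otherwise, it is a nonconstant common function of the sources. Conversely, a shared sign or a normalized common function attains $\beta_{\rm cut}$. ∎

**Example 2.** Let $K$ sensors have no incoming edges and unit gains to $d$. Let their sources be fair signs with pairwise correlation $\rho\ge0$. Every pair has maximal correlation $\rho$, so $F_u=U_u$ is optimal and $\beta=K+K(K-1)\rho$. Theorem 3 exceeds the bound of [1] by at least $\log(1+(K-1)\rho)-o(1)$ bits.

**Corollary 2.** *Suppose that every node other than $d$ is an ancestor of $d$ and has an independent message. The sum capacity is $\log(1+\beta_0P)-o(1)$, where*
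$$\beta_0=\max\sum_w\Big(\sum_{u:\,w\in\mathrm{An}(u)}|h_{ud}|\sqrt{p_{uw}}\Big)^2$$
*and the maximum is over $p_{uw}\ge0$ with $\sum_{w\in\mathrm{An}(u)}p_{uw}\le1$ for every $u$.*

*Proof.* For achievability, apply Theorem 3 to independent fair bits. In (1), take $G_u=0$ and phase-aligned scalars with $|b_{uw}|^2=p_{uw}$. For the converse, repeat the proof of Proposition 1 with the message of $w$ absorbed into $\xi_w$. In Lemma 2 the $G_u$ are then constant, so $\beta_d(F)=\sum_w|\sum_uh_{ud}b_{uw}|^2$. By the triangle inequality, this is at most $\beta_0$. ∎

**Example 3.** Arrange $K$ nodes in cyclic order, each with unit gain to $d$. Add $K$ further nodes, of which the $i$-th has edges of arbitrary nonzero gain to positions $i,\dots,i+s-1$ modulo $K$, where $1\le s\le K$. There are no other edges. The Cauchy–Schwarz inequality gives $\beta_0\le sK$. Equality holds when each of the first $K$ nodes puts weight $1/s$ on each of its $s$ parents. The sum capacity is therefore $\log(sKP)+o(1)$.

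The bound of [1], [2] is at most $\log(KP)+o(1)$, and the cut-set bound is $\log(K^2P)+o(1)$. For $s=\sqrt K$, each misses the sum capacity by at least $\frac12\log K-o(1)$ bits.

## VIII. Conclusions

We extended the sufficient condition of Yassaee and Aref to inputs that depend on the sources and on interaction between the nodes. For destination-limited Gaussian networks with fixed gains, the extension meets a necessary condition up to a gap that vanishes at high SNR. The limiting gain is determined by the source distribution, the ancestor sets and the gains into the critical destinations. The strengths of the other links enter the limit only through the rank condition (C1). Networks with additional bottleneck cuts, and networks in which critical destinations hear one another, are not settled here.

## Appendix A: Proof of Lemma 2

Put $G_u=\mathbb E[F_u|U^j_{\mathcal V}]$, which depends only on $U^j_{\mathrm{An}(u)}$, and
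$$F_{uw}=\mathbb E[F_u|U^j_{\mathcal V},\xi_1,\dots,\xi_w]-\mathbb E[F_u|U^j_{\mathcal V},\xi_1,\dots,\xi_{w-1}].$$
Then $F_u=G_u+\sum_wF_{uw}$, and $F_{uw}=0$ unless $w\in\mathrm{An}(u)$. These martingale differences have zero mean given the sources and are orthogonal for different $w$. Hence
$$\|F_u\|^2=\|G_u\|^2+\sum_w\|F_{uw}\|^2,\qquad\beta_d(F)=\beta_d(G)+\sum_w\Big\|\sum_uh_{ud}F_{uw}\Big\|^2 .$$
For each $w$, choose deterministic vectors $(b_{uw})_u$ with the same Gram matrix as $(F_{uw})_u$. After padding to a common dimension, (1) preserves both expressions.

Both expressions are linear in finitely many Gram matrices: those of $(b_{uw})_u$, and that of the values of the $G_u$ on the source support. Every positive semidefinite matrix is a Gram matrix, so the optimization is a semidefinite program. Admissibility bounds all diagonal entries, so the feasible set is compact. ∎

## Appendix B: Proof of Lemma 3

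Let $F$ be an admissible $n$-letter family. We use the Hoeffding decomposition. Let $E_i$ average over the $i$-th source letter $U_{\mathcal V,i}$, and for $J\subseteq\{1,\dots,n\}$ put
$$F_u^J=\prod_{i\in J}(I-E_i)\prod_{i\notin J}E_i\,F_u .$$
These orthogonal projections commute with conditional expectation given $U_d^n$. Thus $\|F_u\|^2=\sum_J\|F_u^J\|^2$ and $\beta_d(F)=\sum_J\beta_d(F^J)$.

If $|J|\le j$, relabeling the letters makes $F^J$ a $j$-letter family $\tilde F^J$. If $|J|>j$, keep $j$ letters of $J$, and let $z$ range over the values of its remaining letters. Let $\tilde F_u^J$ be the concatenation, over $z$, of the vectors $\sqrt{p(z)}\,F_u^J(\cdot,z)$. This is a $j$-letter family with the same inner products as $F^J$.

In the second case, $\tilde F_u^J$ is centered in each of its $j$ letters. The $j$-th tensor power of an operator of norm at most $\rho$ has norm at most $\rho^j$. Hence, for $u\to d$ and $d\in\mathcal D_*$,
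$$\big\|\mathbb E[\tilde F_u^J|U_d^j]\big\|\le\rho^j\|F_u^J\| .$$
The triangle and Cauchy–Schwarz inequalities now give, in both cases,
$$\beta_d(\tilde F^J)\ge\beta_d(F^J)-\rho^{2j}\Big(\sum_u|h_{ud}|\Big)\sum_u|h_{ud}|\,\|F_u^J\|^2 .$$
Concatenate the families $\tilde F^J$ over all $J$. Squared norms and the quantities $\beta_d$ add under concatenation. The result is an admissible $j$-letter family whose value at $d$ is at least $\beta_d(F)-\rho^{2j}(\sum_u|h_{ud}|)^2$. ∎

## Appendix C: Proof of Lemma 5

Put $\Delta=F^{(d)}-\mathbb E[F^{(d)}|U_d^j]$. Subtracting from $\sum_uh_{ud}T_u$ its conditional mean given $C_d$ leaves
$$\Theta_\ell=\ell^{-1/2}\sum_{i=1}^{\ell}a_i^{\mathsf T}\Delta_i .$$
Condition on an infinite sequence of public vectors and destination letters. The summands are then independent, centered and uniformly bounded. By the strong law of large numbers, the conditional moments $\mathbb E|\Theta_\ell|^2$ and $\mathbb E\Theta_\ell^2$ converge almost surely to
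$$\mathbb E|a^{\mathsf T}\Delta|^2=\beta_d(F),\qquad\mathbb E(a^{\mathsf T}\Delta)^2=0 .$$
By Lindeberg's theorem, the conditional law of $\Theta_\ell$ converges almost surely to $\mathcal{CN}(0,\beta_d(F))$.

Let $Z'=\sqrt\epsilon\sum_uh_{ud}\Gamma_u$, whose variance $\omega$ is positive. The entropy in the lemma equals
$$I\big(\Theta_\ell;\sqrt{1-2\epsilon}\,\Theta_\ell+Z'\,\big|\,C_d\big)+\log\pi e\omega .$$
Mutual information is nonnegative and lower semicontinuous under weak convergence. By Fatou's lemma, the lower limit of this expression is at least $\log\big(\pi e((1-2\epsilon)\beta_d(F)+\omega)\big)$. This is strictly greater than $\log(\pi e(1-3\epsilon)\beta)$. ∎
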